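# A Short Proof of a Multi-criteria Approximation for Influence Maximization with Probabilistic Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization with probabilistic guarantees asks for $k$ seeds that maximize the influence attained with probability $\delta$. Khan, Pandurangan, Pham, Vullikanti and Zhang gave a greedy multi-criteria approximation for this problem in the Independent Cascade model. We prove their high-probability guarantee, for their algorithm with its size test made explicit, from one counting argument and Hoeffding's inequality. For unit seed costs and constant parameters, the proof also lowers the number of seeds from $O(k\log n)$ to $O(k)$. We show that their faster variant can fail with the $O(\log^2 n)$ samples claimed for it. Under the same assumptions, a different algorithm with an equally short analysis attains the guarantee, the seed bound and the running time claimed for that variant.

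## 1 Introduction

In the Independent Cascade (IC) model, a seed set $S$ activates a random number $I(S)$ of nodes of a network. The classical goal is to maximize $E[I(S)]$ using $k$ seeds [5]. A large mean may come from rare events, so Khan et al. [6] proposed to maximize instead the quantile
$$M_\delta(I(S))=\max\{x:\Pr[I(S)\ge x]\ge\delta\}.$$
This is the MaxProbInf problem. We write $\mathrm{OPT}_\delta$ for its optimum over sets of at most $k$ nodes.

The main theorem of [6], their Theorem 3.1, concerns unit seed costs and constants $\delta,\epsilon\in(0,1)$. Put $q=2\delta(1+\epsilon)/(1-\epsilon)$, which must be at most $1$ for the statement to have meaning. On a graph with $n$ nodes and $m\ge n$ edges, their algorithm SimpleGreedy runs in time $O(n^2mk\log^2 n)$ and, with high probability, finds $O(k\log n)$ seeds satisfying
$$M_\delta(I(S))\ \ge\ \frac{\delta}{1-\epsilon}\,M_q(I(S^{opt})). \tag{1.1}$$
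Here $S^{opt}$ is an optimal solution for the probability $2\delta/(1-\epsilon)$. In the same setting, our contributions are as follows.

1. We give a short, self-contained proof of this theorem (Theorem 3.1 and Corollary 3.1), with the possibly larger benchmark $\mathrm{OPT}_q$. The factor $1+\epsilon$ in $q$ leaves some slack. Because of it, every greedy step for the right guess gains a *fixed* amount, and the loop ends within $\lceil 2k/\epsilon\rceil$ steps. The pseudocode in [6] omits a size test that is needed, and we supply it.

2. Theorem 4.1 of [6] claims (1.1) for a binary search variant, with $O(k\log n)$ seeds, $O(\log^2 n)$ samples and time $O(mk\log^2 n)$. We show that this sample bound is false when $k$ is a small power of $n$ (Lemma 3.2).

3. We obtain the other three bounds of that claim with a different algorithm, which uses $O(k\log^2 n)$ samples (Theorem 4.1). For any constants $\alpha,\beta\in(0,1)$, with high probability its output satisfies $M_\delta(I(S))\ge(1-\alpha)\mathrm{OPT}_{\delta+\beta}$ for all $\delta\le1-\beta$ at once.

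### 1.1 Related Work

Kempe, Kleinberg and Tardos [5] introduced the live-edge description of the IC model, and maximized the expected influence using the greedy analysis of Nemhauser, Wolsey and Fisher [10]. Borgs et al. [1] sped this up with reverse sampling. Tang et al. [13] used reverse samples with several roots to estimate truncated influence. The samples in Section 4 are a variant of theirs.

Zhang et al. [15] studied seed minimization under a probabilistic coverage requirement, and showed that the quantile is not submodular. Simpson et al. [12] proved hardness results for tail objectives. Sadeh, Cohen and Kaplan [11] studied how many simulations are needed to maximize the expectation.

Truncating an objective at a guessed value is the saturation method of Krause et al. [7]. Goyal et al. [2] showed that stopping a greedy cover slightly short of its target gives a size bound independent of $n$, and He and Kempe [3] combined the two ideas. We use both.

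The closest work is [6] itself, which contains the only proof of (1.1) that we know. Its ingredients are:

- a two-sided estimate of the empirical quantile of every seed set;
- submodularity of the truncated objective;
- a conversion in both directions between empirical quantiles and truncated means;
- an adaptation of Wolsey's dual fitting argument [14], applied to an optimum of the sampled problem.

The textbook geometric decay argument [10, 2] could replace the dual fitting, but the other ingredients would remain. Our proof compares the greedy set directly with a true optimum. It needs no empirical quantile, sampled optimum, linear program or decay recurrence, and only one-sided estimates. Two elementary facts remain, and we prove them in place: a special case of submodularity, and an averaging step like the one in [6, Lemma 3.3].

## 2 Preliminaries

### 2.1 Model and Problem Definition

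Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and edge probabilities $p(e)$, and let $1\le k\le n$. As in [6], a graph search costs $O(m)$. If $m<n$, read $m$ as $m+n$.

A *sample* is a subgraph that keeps each edge $e$ independently with probability $p(e)$. Let $R(S)$ be the set of nodes reachable from $S$ in the sample, including $S$. The influence in the IC model is $I(S)=|R(S)|$ [5]. Directly from the definition,
$$M_\delta(I(S))\ge x\iff\Pr[I(S)\ge x]\ge\delta.$$
The optimum $\mathrm{OPT}_\delta$ is an integer between $1$ and $n$. We write $S+v$ for $S\cup\{v\}$, and break all ties arbitrarily.

### 2.2 Tail bounds

Apart from the counterexample in the appendix, we use only two outside results. Let $X$ be binomial with parameters $N$ and $p$.

- *Hoeffding's inequality* [4]: for $t>0$, each of $\Pr[X\ge(p+t)N]$ and $\Pr[X\le(p-t)N]$ is at most $e^{-2t^2N}$.
- *The Chernoff bound* [8]: $\Pr[X\le pN/2]\le e^{-pN/8}$.

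## 3 A Short Analysis of the Multi-criteria Algorithm

Throughout this section, put
$$a=\frac{\delta}{1-\epsilon},\qquad \eta=\epsilon a,\qquad\text{so that}\qquad \delta=a-\eta,\qquad q=2a+2\eta\le1.$$
The parameter called $\delta'$ in [6] is $2a$.

### 3.1 Using the slack in the probability

Draw $N$ independent samples, and let $R_i(S)$ be the set reached from $S$ in sample $i$. For a guess $\lambda$, define
$$F_{i,\lambda}(S)=\min\{\lambda,|R_i(S)|\},\qquad F_\lambda(S)=\frac1N\sum_{i=1}^NF_{i,\lambda}(S).$$

**Algorithm 1** SimpleGreedy [6], with size cap $K$

```
for each guess λ = 1, ..., n do
    S_λ ← ∅
    while F_λ(S_λ) < 2aλ and |S_λ| < K do
        add to S_λ a node v maximizing F_λ(S_λ + v)
    accept λ if F_λ(S_λ) ≥ 2aλ
return the accepted S_λ with the largest F_λ(S_λ)
```

In [6], a size test is printed only in the binary search variant. It is needed here too: if all edge probabilities are zero, the uncapped algorithm returns about $2an$ nodes.

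**Lemma 3.1.** *Let $K\ge 2k/\epsilon$ be an integer. If some set $T$ of at most $k$ nodes reaches at least $\lambda$ nodes in at least $(2a+\eta)N$ samples, then the guess $\lambda$ is accepted.*

*Proof.* Let $S$ be the current set, with $F_\lambda(S)<2a\lambda$. In a sample with $|R_i(T)|\ge\lambda$, choose $\lambda-F_{i,\lambda}(S)$ nodes of $R_i(T)\setminus R_i(S)$. Each chosen node is reached from some $v\in T$, and adding a node $v$ that reaches $j$ of them raises $F_{i,\lambda}$ by at least $j$. So the gains of the nodes of $T$ in this sample sum to at least $\lambda-F_{i,\lambda}(S)$. Gains in the other samples are nonnegative, and averaging gives
$$\sum_{v\in T}\big(F_\lambda(S+v)-F_\lambda(S)\big)\ \ge\ (2a+\eta)\lambda-F_\lambda(S)\ >\ \eta\lambda. \tag{3.1}$$
Every step therefore gains more than $\eta\lambda/k$. Since $K\eta\lambda/k\ge2a\lambda$, the target is met within $K$ steps. ∎

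This is all we need for the main theorem.

**Theorem 3.1.** *Let $\delta,\epsilon\in(0,1)$ be constants with $q\le1$. Let $K\ge2k/\epsilon$ be an integer, and let*
$$N\ \ge\ N_0=\left\lceil\frac{(\min\{K,n\}+2)\ln n}{2\eta^2}\right\rceil.$$
*With probability at least $1-1/n$, SimpleGreedy returns a set $S$ with $|S|\le K$ and*
$$M_\delta(I(S))\ \ge\ \frac{\delta}{1-\epsilon}\,\mathrm{OPT}_q.$$
*Its running time is $O(Nn^2m)$. For $K=O(k\log n)$ and $N=N_0$, this is $O(n^2mk\log^2n)$.*

*Proof.* Let $L=\mathrm{OPT}_q$, attained by a set $T$. Call a set $A$ *weak* if $\Pr[I(A)\ge aL]<\delta$. Consider the following statements.

(i) $T$ reaches at least $L$ nodes in at least $(2a+\eta)N$ samples.

(ii) Every nonempty weak set of at most $K$ nodes reaches at least $aL$ nodes in fewer than $aN$ samples.

A violation requires a frequency to deviate from its probability by at least $\eta$, either for $T$ or for one of at most $n^{\min\{K,n\}}$ weak sets. By Hoeffding's inequality, this has probability at most $(1+n^{\min\{K,n\}})e^{-2\eta^2N}\le2/n^2\le1/n$. Assume that (i) and (ii) hold.

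By (i) and Lemma 3.1, the guess $L$ is accepted. The returned set $S=S_\lambda$ is therefore nonempty, and satisfies both $F_\lambda(S)\ge2a\lambda$ and $F_\lambda(S)\ge F_L(S_L)\ge2aL$. Hence
$$F_\lambda(S)\ \ge\ a\lambda+aL. \tag{3.2}$$
Suppose $S$ were weak. By (ii), fewer than $aN$ samples would have $|R_i(S)|\ge aL$. Each of these has $F_{i,\lambda}(S)\le\lambda$, and every other sample has $F_{i,\lambda}(S)<aL$. This gives $F_\lambda(S)<a\lambda+aL$, contradicting (3.2). So $M_\delta(I(S))\ge aL$.

For the running time, fix a guess and maintain the counts $c_i(v)=|R_i(\{v\})\setminus R_i(S)|$. In each sample, $n$ searches initialize the counts. When a node is first reached, one backward search from it updates them. The gain of $v$ in sample $i$ is $\min\{c_i(v),\lambda-F_{i,\lambda}(S)\}$, so choosing a seed and searching forward from it costs $O(Nm)$. There are at most $n$ steps. Thus each of the $n$ guesses costs $O(Nnm)$. ∎

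Since $\mathrm{OPT}_q\ge M_q(I(S^{opt}))$, this proves (1.1). The choice $K=\lceil2k/\epsilon\rceil$ gives $O(k)$ seeds, $O(k\log n)$ samples and time $O(n^2mk\log n)$.

**Remark.** The proof is unchanged if the cap varies with $\lambda$ between $\lceil2k/\epsilon\rceil$ and $K$. For large $n$, this covers the cap $k\ln(N\lambda)$ of [6] with $N=\Theta(n\log n)$. If the dependence on $\epsilon$ matters, the first inequality of (3.1) shows that each step multiplies $(2a+\eta)\lambda-F_\lambda(S)$ by at most $1-1/k$. So $K\ge k\ln(3/\epsilon)$ also suffices, as in [2].

### 3.2 Binary search and the number of samples

The variant MultiCritMdelta of [6] selects its guesses by binary search. Start with $l=0$ and $h=n+1$. While $h>l+1$, test $\lambda=\lfloor(l+h)/2\rfloor$, and set $l=\lambda$ if it is accepted and $h=\lambda$ otherwise. Return $S_l$.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, binary search gives the same guarantee in time $O(Nnm\log n)$.*

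*Proof.* By (i) and Lemma 3.1, every guess $\lambda\le L$ is accepted. So $h>L$ throughout, and the search ends at an accepted $l\ge L$. Then $F_l(S_l)\ge2al\ge al+aL$, which is (3.2). The rest of the proof is unchanged, with $O(\log n)$ guesses. ∎

Since $N_0=O(n\log n)$, the sample size $N=\Theta(n\log n)$ of [6] is sufficient for both versions. With that larger sample, it is the binary search version for which we obtain the stated time bound. It takes $O(n^2m\log^2n)$.

Theorem 4.1 of [6] asserts that $O(\log^2n)$ samples suffice. Its union bound counts only the sets that the algorithm visits, but those sets depend on the samples. The next lemma shows that the assertion fails.

**Lemma 3.2.** *Fix $\delta,\epsilon$ with $q\le1$, and fix $c>0$. There are instances with $n\to\infty$ and $k=\Theta(n^{1/16})$ with the following property. Suppose the uncapped greedy loop is run for at most $n$ real guesses $\lambda\in[1,n]$. Each run uses $N=o(n^{1/16})$ samples, either shared or drawn afresh for that guess. Then, with probability $1-o(1)$, every resulting set $S_\lambda$ with at most $ck\ln n$ nodes has $M_\delta(I(S_\lambda))=o\big(M_q(I(S^{opt}))\big)$.*

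*Proof.* See Appendix A. ∎

## 4 A Fast Algorithm by Reverse Sampling

The running time claimed in [6, Theorem 4.1] can still be achieved, again by showing that every step gains a fixed amount. Fix $\alpha,\beta\in(0,1)$ and put $\rho=\alpha\beta/10$.

A *reverse sample at scale $\lambda$* is generated as follows. Draw a sample of $G$, and independently mark each node with probability $1/(2\lambda)$. Let $Q$ be the set of nodes that can reach a marked node. One backward search finds $Q$, and a set $A$ meets $Q$ exactly when $R(A)$ contains a mark.

**Algorithm 2** ReverseGreedy

```
K ← ⌈2k/ρ⌉,  N ← ⌈8(K+2) ln n / ρ⌉
for λ = 1, 2, 4, ..., 2^⌈log₂ n⌉ do
    draw N independent reverse samples at scale λ
    S_λ ← ∅
    repeat K times
        add to S_λ a node lying in the most samples not yet met by S_λ
return the union S of the sets S_λ
```

**Lemma 4.1.** *Let $L\le\lambda<2L$, and suppose that $\Pr[I(A)\ge(1-\alpha)L]<\Pr[I(T)\ge L]-\beta$. Then a reverse sample at scale $\lambda$ meets $T$ and misses $A$ with probability at least $\rho$.*

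*Proof.* With probability more than $\beta$, the sampled graph has both $|R(T)|\ge L$ and $|R(A)|<(1-\alpha)L$. Fix such a graph. The set $R(A)$ has fewer than $\lambda$ nodes, so it has no mark with probability at least $1/2$. The disjoint set $R(T)\setminus R(A)$ has more than $\alpha L>\alpha\lambda/2$ nodes. Independently, it has a mark with probability at least $1-e^{-\alpha/4}\ge\alpha/5$. Multiplying the three bounds gives $\rho$. ∎

**Theorem 4.1.** *For constants $\alpha,\beta\in(0,1)$, ReverseGreedy returns $O(k\log n)$ seeds in time $O(mk\log^2n)$. With probability at least $1-1/n$,*
$$M_\delta(I(S))\ \ge\ (1-\alpha)\,\mathrm{OPT}_{\delta+\beta}\qquad\text{for all }\delta\in(0,1-\beta].$$

*Proof.* Fix $L\in\{1,\dots,n\}$. Let $T$ maximize $\Pr[I(T)\ge L]$ over sets of at most $k$ nodes, and let $\lambda$ be the scale with $L\le\lambda<2L$. Call $A$ *weak* if it satisfies the hypothesis of Lemma 4.1.

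There are at most $n^K$ sets of fewer than $K$ nodes. By Lemma 4.1 and the Chernoff bound, except with probability $n^Ke^{-\rho N/8}\le n^{-2}$, each weak one misses more than $\rho N/2$ of the reverse samples at scale $\lambda$ that meet $T$.

So whenever the current set is weak, some node of $T$ lies in more than $\rho N/(2k)$ samples not yet met, and the greedy step meets at least as many. This cannot happen $K$ times, because there are only $N$ samples. Hence some subset of $S$ is not weak, and by monotonicity
$$\Pr[I(S)\ge(1-\alpha)L]\ \ge\ \Pr[I(T)\ge L]-\beta.$$
With probability at least $1-1/n$, this holds for all $n$ values of $L$. Taking $L=\mathrm{OPT}_{\delta+\beta}$ makes the right side at least $\delta$, which proves the guarantee.

Each of the $O(\log n)$ scales contributes $K=O(k)$ seeds and draws its samples in time $O(Nm)$. For each node, keep the list of samples containing it and a count of those not yet met. Every sample is removed at most once, so the greedy steps at one scale cost $O(Nn+Kn)$. Since $N=O(k\log n)$, the time bound follows. ∎

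To recover (1.1), take $\alpha=1/2$ and $\beta=\delta$. The condition $q\le1$ gives $\delta/(1-\epsilon)\le1/2$, and $q\ge2\delta$ gives $\mathrm{OPT}_{2\delta}\ge\mathrm{OPT}_q$.

## 5 Conclusion

The multi-criteria guarantee for MaxProbInf follows from the fact that greedy gains a fixed amount per step until its set is good enough. For unit costs and constant parameters, this gives the theorem of [6] with $O(k)$ seeds. Applied to reverse samples, it gives near-optimal values for all quantiles up to a small loss in probability, with $O(k\log n)$ seeds. We have not evaluated ReverseGreedy experimentally, and we leave open whether the factor $k$ can be removed from its running time.

## A Proof of Lemma 3.2

*Proof.* We use a theorem of Bollobás and Łuczak (see [9, Theorem 1.1]). If $\theta\to0$ and $\theta^3r\to\infty$, then with probability tending to $1$ the largest component of the random graph $G(r,(1-\theta)/r)$ has $(2+o(1))\theta^{-2}\ln(\theta^3r)$ nodes.

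Let $s$ be a large integer, and put $k=s$, $r=s^8$ and $\theta=s^{-2}$. The graph is the disjoint union of:

- $s$ stars on $s^3$ nodes each, with edges of probability $1$ from the center to the leaves;
- $s^8$ complete digraphs (cliques) on $r$ nodes each, with edge probability $(1-\theta)/r$.

Thus $n=s^{16}+s^4$ and $N=o(s)$. Counting paths shows that a clique node has expected influence at most $\sum_{j\ge0}(1-\theta)^j=s^2$.

*The benchmark is large.* The $s$ centers always reach $s^4$ nodes, so $\Pr[I(S^{opt})\ge s^4]\ge2a$. Suppose $S^{opt}$ contains $j$ centers. Its other nodes have total expected influence at most $s^3$, so Markov's inequality gives $2a(s-j)s^3\le s^3$. Hence $M_q(I(S^{opt}))\ge js^3=(1-o(1))s^4$.

*Every sample is misleading.* The number of nodes reached from a fixed clique node has the same law as the size of its component in $G(r,(1-\theta)/r)$, since a search tests each pair in at most one direction. For large $s$, the largest component has at least $s^4$ nodes with probability at least $1/2$. By symmetry, a fixed clique node reaches at least $s^4$ nodes with probability at least $s^{-4}/2$.

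Call a clique *lucky* in a sample if it contains a node that reaches at least $s^4$ nodes. By the Chernoff bound, all of the at most $nN$ samples have more than $s^4/4$ lucky cliques, except with probability $nNe^{-s^4/16}=o(1)$. Assume that they do.

*Greedy is misled.* Consider a run that ends with $|S_\lambda|\le ck\ln n$. Before each step, the current set reaches fewer than $2a\lambda$ nodes in some sample. That sample has a lucky clique containing no seed. Since $2a<1$, the step gains at least $\min\{s^4,(1-2a)\lambda\}/N$.

If $\lambda\ge s^4$, this gain exceeds $s^3$ for large $s$, so no star node is chosen. If $\lambda<s^4$, each step gains at least $(1-2a)\lambda/N$, so there are at most $N/(1-2a)$ steps. In both cases $S_\lambda$ contains $O(N)$ star nodes. For a fresh cascade from this set, Markov's inequality gives
$$M_\delta(I(S_\lambda))\ \le\ \frac{E[I(S_\lambda)]}{\delta}\ \le\ \frac{O(N)\,s^3+(ck\ln n)\,s^2}{\delta}\ =\ o(s^4).\qquad ∎$$
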